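# The Minimax Risk of Learning from Recourse Data in Linear Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who acts on a recourse recommendation is observed twice, and the first observation carries information about the second. For linear Gaussian models with $d$ parents, $n$ training samples and noise correlation $\rho$, Plečko, Wang and Bareinboim (2026) showed that a two-stage regression on pre-recourse residuals has risk $(1-\rho^2)\sigma^2+O_p(\sqrt{d/n})$ when $n\gg d$. We replace this bound by sharp risk formulas that do not require $n\gg d$. The excess risk of the two-stage method has order $d/n$, and in high dimensions we find the exact threshold beyond which the method is worse than ignoring the pre-recourse data. We then determine the minimax risk over all predictors. Up to a relative error $O(1/(n-d))$, it is $1-\rho^2q$ times the risk of ordinary least squares, where $q$ solves a scalar equation in the canonical correlations of the pre- and post-recourse parents. A predictor without tuning parameters attains this risk to the same accuracy.

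## 1. Introduction

People who receive a negative decision from an automated system often change their circumstances and apply again. Plečko et al. (2026) call the resulting paired records *recourse data*. Some latent characteristics persist between the two attempts, so the pre- and post-recourse noise terms are correlated. Their Theorem 2 shows that this correlation lowers the prediction risk in linear models, provided the sample is large enough.

That theorem does not say how large the sample must be, or how much of the possible gain the method obtains. An example shows that both questions matter.

**Example 1 (Loan Reapplication).** A lender predicts an applicant's score at a second application from $d$ financial covariates. The noise has variance $1$, and its correlation across the two applications is $0.9$. With known coefficients the risk would be $0.19$. Suppose the covariates at the two applications are independent. The formulas of this paper give the following limiting risks as $d\to\infty$.

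| $n/d$ | Post-recourse data only | Two-stage method | Minimax |
|---|---|---|---|
| $10$ | $1.11$ | $0.31$ | $0.23$ |
| $2$ | $2.00$ | $1.60$ | $0.87$ |
| $4/3$ | $4.00$ | $5.01$ | $3.00$ |

The example has three features:

1. Even with ten samples per covariate, the two-stage method has almost three times the minimax excess risk.
2. With fewer samples, it is worse than discarding the first application.
3. The best predictor gains from the first application in every row.

### 1.1 Relationship to Previous Literature

**Learning from Recourse Data.** The closest result is Theorem 2 of Plečko et al. (2026), recalled in Sec. 2. It is an upper bound for one method when $n\gg d$. We know of no later sharpening.

**Seemingly Unrelated Regressions.** The model is a two-equation system of the kind introduced by Zellner (1962), for which feasible generalized least squares (GLS) is efficient when $d$ is fixed. An excess risk of order $1/n$ for fixed $d$ is therefore expected. Using one equation's residuals as a regressor in another goes back to Telser (1964); see also Conniffe (1982). The finite-sample results of Zellner (1963), Revankar (1974) and Phillips (1985) describe coefficient estimators for a fixed design.

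Our optimal predictor is the best linear unbiased predictor of Goldberger (1962); Hou and Zhao (2019) study such predictors for pairs of equations. The cost of estimating the noise covariance is isolated as in Kackar and Harville (1984). Our contribution is the evaluation of these risks for a random design, uniformly in the dimension.

**Random-Design Regression and Canonical Correlations.** For a single equation, Mourtada (2022) proved that ordinary least squares (OLS) is exactly minimax and expressed its risk through the leverage of one point among $n+1$. We adapt that representation and its Gaussian-prior lower bound.

Two equations lead to the angles between two random subspaces. Their limiting distribution was found by Wachter (1980) for independent designs and by Zhang (2023) for correlated ones. We need a finite-sample estimate that is uniform in the design, and we prove it using Gaussian integration by parts and column deletion, both standard tools (Pastur and Shcherbina, 2011).

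Our contributions are as follows:

1. We compute the risk of the two-stage method (Thm. 1). This gives the rate $d/n$ and the exact threshold for improving on OLS (Cor. 4).
2. We determine the minimax risk over all predictors (Thm. 2).
3. We attain it without knowing any model parameter (Alg. 1 and Thm. 3).

## 2. Preliminaries

**Definition 1 (Linear Recourse Model).** For i.i.d. individuals $i=1,\dots,n+1$, the pre- and post-recourse values are
$$Y_{0,i}=X_{0,i}^\top\beta_0+\varepsilon_{0,i},\qquad Y_i=X_i^\top\beta+\varepsilon_i .$$
The parents $X_{0,i},X_i\in\mathbb R^d$ are centered and jointly Gaussian, with covariances $\Sigma_0,\Sigma\succ0$ and arbitrary cross-covariance $\Sigma_{X,X_0}$. The noise pair is centered Gaussian and independent of the parents, with variances $\sigma_0^2,\sigma^2>0$ and correlation $\rho\in(-1,1)$.

Plečko et al. take $\sigma_0=\sigma$. The first $n$ individuals are the training data. A *predictor* $\widehat Y$ of $Y_{n+1}$ is any function of the training data and of $(X_{0,n+1},Y_{0,n+1},X_{n+1})$.

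**Definition 2 (Minimax Risk).** The risk of a predictor is $\mathcal R(\widehat Y)=\mathbb E(Y_{n+1}-\widehat Y)^2$, and its excess risk is $\mathcal R(\widehat Y)-(1-\rho^2)\sigma^2$. The minimax risk is
$$\mathcal R^*=\inf_{\widehat Y}\ \sup_{\beta_0,\beta\in\mathbb R^d}\mathcal R(\widehat Y),$$
where $\widehat Y$ may depend on every parameter except $\beta_0$ and $\beta$.

**Prior Guarantee.** The *standard* method regresses $Y$ on $X$. The *two-stage* method first regresses $Y_0$ on $X_0$, giving $\hat\beta_0$ and residuals $\hat\varepsilon_0$. It then regresses $Y$ on $(X,\hat\varepsilon_0)$ and predicts using the test residual $Y_{0,n+1}-X_{0,n+1}^\top\hat\beta_0$. Let $R_{\rm std}$ and $R_{\rm aug}$ be the risks of these methods conditional on the training data. Plečko et al. prove that, for $n\gg d$,
$$R_{\rm aug}=(1-\rho^2)\sigma^2+O_p\big(\sqrt{d/n}\big).\tag{1}$$
Our benchmark is the classical value
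$$\mathcal R_{\rm std}:=\mathbb ER_{\rm std}=\sigma^2\frac{n-1}{n-d-1}.$$

**Definition 3 (Parent Shift).** Let $\kappa_1,\dots,\kappa_d\in[0,1]$ be the canonical correlations of the parents, that is, the singular values of $\Sigma^{-1/2}\Sigma_{X,X_0}\Sigma_0^{-1/2}$. Put
$$m=n+1-d,\qquad \lambda=\frac1m\sum_{j=1}^d(1-\kappa_j^2),\qquad \theta=\frac{\lambda}{1+\lambda}.$$

A parent left unchanged by recourse gives a canonical correlation of $1$. Thus $\lambda$ is the effective number of changed parents per residual degree of freedom. **Throughout, we assume $n\ge d+30$.**

## 3. Sharp Risk of Linear Recourse

### 3.1 The Two-Stage Method

**Theorem 1 (Two-Stage Risk).** *Let $\psi=1-\rho^2(1-\theta-\theta^2)$. There is an absolute constant $C$ such that*
$$\left|\frac{\mathbb ER_{\rm aug}}{\mathcal R_{\rm std}}-\psi\right|\le C\,\frac{1+\lambda}{m}.$$
*Along any sequence of models with $(1+\lambda)/m\to0$,*
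$$\frac{R_{\rm aug}}{R_{\rm std}}=\psi+O_p\Big(\sqrt{(1+\lambda)/m}\Big).$$

Appendix B contains the proof. The term $\rho^2(\theta+\theta^2)$ is the cost of estimating the residuals. It does not vanish as $|\rho|\to1$, although the irreducible risk does.

### 3.2 Minimax Risk – Known Noise Covariance

A better predictor fits both equations together and includes the test individual's pre-recourse record in the fit. Take a working correlation $\varrho\in(-1,1)$ and working scales $s_0,s>0$, and put $\alpha=s/s_0$. Let $(\hat b_0,\hat b)$ minimize
$$\sum_{i=1}^{n+1}\frac{(Y_{0,i}-X_{0,i}^\top b_0)^2}{s_0^2}+\sum_{i=1}^{n}\frac{\big(Y_i-X_i^\top b-\alpha\varrho\,(Y_{0,i}-X_{0,i}^\top b_0)\big)^2}{(1-\varrho^2)s^2},\tag{2}$$
and set
$$\widehat Y(\varrho,s_0,s)=X_{n+1}^\top\hat b+\alpha\varrho\,(Y_{0,n+1}-X_{0,n+1}^\top\hat b_0).\tag{3}$$

To describe the optimal risk, define on $[0,1]$
$$\Psi(x)=\frac{1-x}{1-\rho^2x}-\frac1m\sum_{j=1}^d\frac{(1-\kappa_j^2)\,x}{1-\rho^2\kappa_j^2x^2}.\tag{4}$$
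This function is strictly decreasing, with $\Psi(0)=1$ and $\Psi(1)\le0$. Let $q\in(0,1]$ be its unique root.

**Theorem 2 (Minimax Risk).** *The predictor $\widehat Y^*=\widehat Y(\rho,\sigma_0,\sigma)$ has risk exactly $\mathcal R^*$, and $(1-\rho^2)\mathcal R_{\rm std}\le\mathcal R^*\le\mathcal R_{\rm std}$. If $|\rho|\le\bar\rho<1$, then*
$$\left|\frac{\mathcal R^*}{\mathcal R_{\rm std}}-(1-\rho^2q)\right|\le C\,\frac{\rho^2\theta}{m},$$
*where $C$ depends only on $\bar\rho$. Moreover, $q\ge1-\theta$.*

Appendix C contains the proof. If the pre-recourse noise were observed, the OLS risk could be reduced by the fraction $\rho^2$. The number $q$ is the share of this reduction that is attainable from the data. The two-stage method obtains the share $1-\theta-\theta^2$, which is smaller by at least $\theta^2$.

**Example 2 (Loan Reapplication continued).** When all $\kappa_j=0$, the equation for $q$ is $1-q=\lambda q(1-\rho^2q)$. For $n=2d\to\infty$, the minimax risk is $\sqrt{1-\rho^2}$ times the OLS risk. The corresponding factor for the two-stage method is $1-\rho^2/4$.

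### 3.3 Minimax Risk – Unknown Noise Covariance

The next procedure estimates the noise covariance from OLS residuals, with the classical degrees-of-freedom correction of Zellner and Huang (1962).

> **Algorithm 1: Joint Prediction from Recourse Data**
>
> **Inputs:** Training data and $(X_{0,n+1},Y_{0,n+1},X_{n+1})$.
>
> 1. On the training data, regress $Y_0$ on $X_0$ and $Y$ on $X$. Let $\hat\varepsilon_0,\hat\varepsilon$ be the residuals and $M_0^a,M^a$ the residual projection matrices.
> 2. Set $\hat\sigma_0^2=|\hat\varepsilon_0|^2/(n-d)$, $\hat\sigma^2=|\hat\varepsilon|^2/(n-d)$ and $\tau=\operatorname{tr}(M_0^aM^a)$.
> 3. Let $\hat\rho$ be $\hat\varepsilon_0^\top\hat\varepsilon/(\tau\hat\sigma_0\hat\sigma)$ clipped to $[-\frac{\tau}{1+\tau},\frac{\tau}{1+\tau}]$, with $\hat\rho=0$ if $\tau=0$.
>
> **Output:** $\widehat Y_{\rm ad}=\widehat Y(\hat\rho,\hat\sigma_0,\hat\sigma)$, as in Eq. 3.

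**Theorem 3 (Adaptation).** *If $|\rho|\le\bar\rho<1$, then for all $\beta_0,\beta$,*
$$\mathcal R^*\le\mathcal R(\widehat Y_{\rm ad})\le\Big(1+\frac Cm\Big)\mathcal R^*,$$
*where $C$ depends only on $\bar\rho$.*

Appendix D contains the proof. The algorithm does not use $\bar\rho$. The bound holds even when $\tau$ is too small for $\hat\rho$ to be accurate, because the prediction then depends only weakly on $\hat\rho$.

### 3.4 Comparison with the Prior Guarantee

**Corollary 4 (Rate, Threshold and Constants).**

*(a) If $n\ge2d$, then $\mathbb ER_{\rm aug}\le(1-\rho^2)\sigma^2+C\sigma^2d/n$ with $C$ absolute, and Eq. 1 holds with $O_p(d/n)$. Every predictor has worst-case excess risk at least $(1-\rho^2)\sigma^2d/n$.*

*(b) Fix $\rho\neq0$, and let $m\to\infty$ and $\lambda\to\lambda_\infty<\infty$. Then*
$$P(R_{\rm aug}<R_{\rm std})\to\begin{cases}1&\text{if }\lambda_\infty<(1+\sqrt5)/2,\\0&\text{if }\lambda_\infty>(1+\sqrt5)/2.\end{cases}$$
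*For every $\lambda_\infty$, we have $\limsup\mathcal R(\widehat Y_{\rm ad})/\mathcal R_{\rm std}\le1-\rho^2/(1+\lambda_\infty)<1$.*

*(c) Fix $\rho$, and let $d\to\infty$ with $d/n\to0$. The excess risks of the two-stage method and of Alg. 1 are asymptotically equivalent to*
$$\frac{\sigma^2}{n}\sum_{j=1}^d(1-\rho^2\kappa_j^2)\qquad\text{and}\qquad\frac{(1-\rho^2)\sigma^2}{n}\sum_{j=1}^d\Big(2-\frac{1-\rho^2}{1-\rho^2\kappa_j^2}\Big),$$
*respectively. The minimax excess risk is equivalent to the second expression.*

Appendix E contains the proof. When all $\kappa_j=0$, the ratio of the two expressions in (c) is $1/(1-\rho^4)$. The two-stage method can therefore lose an arbitrarily large factor even when $n\gg d$.

## 4. Conclusion

We found the risk of the two-stage method (Thm. 1), the minimax risk (Thm. 2), and a predictor that attains the latter (Thm. 3). These results give the correct rate in Eq. 1 and replace its large-sample condition by an explicit threshold (Cor. 4).

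Some limitations remain. The error constants in Thms. 2 and 3 are not uniform as $|\rho|\to1$. For bounded $d$, Thm. 3 matches the minimax *excess* risk only up to a constant factor. Like Eq. 1, our results concern Gaussian models and do not account for selection of individuals by a negative decision.

## Appendix A. Setting and Notation

Rescale the responses so that $\sigma_0=\sigma=1$. Put $N=n+1$, $z=\rho^2$ and $\eta_j=\sqrt{1-\kappa_j^2}$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm. Constants $C$, and those in $O(\cdot)$, are absolute in Appendix B. In Appendices C and D they depend only on $\bar\rho$.

**Design.** From now on, $X_0,X\in\mathbb R^{N\times d}$ and $Y_0,Y,\varepsilon_0,\varepsilon\in\mathbb R^N$ include the test individual. We have $\varepsilon=\rho\varepsilon_0+\sqrt{1-z}\,\bar\varepsilon$, with $\bar\varepsilon$ an independent standard Gaussian vector. We call $(X_0,X)$ the design and write $\mathbb E_X$ for expectation given the design.

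Let $e$ be the last coordinate vector of $\mathbb R^N$. Let $M_0,M$ be the rank-$m$ projections onto the orthogonal complements of the column spaces of $X_0,X$, and let $P_0=I-M_0$. Training residuals and training projections are padded with zeros in position $N$.

Invertible linear changes of the parents do not alter these projections. We may therefore take the columns of $X_0$ and $X$ to be
$$x_{0j}\quad\text{and}\quad x_j=\kappa_jx_{0j}+\eta_jg_j,$$
where all $x_{0j},g_j$ are independent $\mathcal N(0,I_N)$ vectors.

**Principal angles.** By the singular value decomposition, the ranges of $M_0,M$ have orthonormal bases $Z_0,Z\in\mathbb R^{N\times m}$ with $Z_0^\top Z=\operatorname{diag}(c_1,\dots,c_m)$ and $c_k\in[0,1]$. Define
$$a_k=\frac1{1-zc_k^2},\qquad t=\sum_ka_k,\qquad\hat q=\frac1t\sum_ka_kc_k^2\in[0,1].$$
Summing $a_k(1-zc_k^2)=1$ gives
$$t=\frac{m}{1-z\hat q}.\tag{5}$$
Also set $w=Z^\top e$, $\omega=w/|w|$ and $\zeta^2=\sum_kc_k^2\omega_k^2$.

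**GLS identity.** Let $V\succ0$, let $D$ have full column rank, and let the columns of $\mathcal Z$ be a basis of the orthogonal complement of its range. Then
$$\Pi:=V^{-1}-V^{-1}D(D^\top V^{-1}D)^{-1}D^\top V^{-1}=\mathcal Z(\mathcal Z^\top V\mathcal Z)^{-1}\mathcal Z^\top.\tag{6}$$
This classical identity holds because multiplying either side by $V^{1/2}$ on the left and right gives the projection onto the range of $V^{1/2}\mathcal Z$.

Unless stated otherwise, $V=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}\otimes I_N$, $D=\operatorname{diag}(X_0,X)$ and $\mathcal Z=\operatorname{diag}(Z_0,Z)$. The blocks of $\Pi$ are then
$$\Pi_{00}=Z_0\operatorname{diag}(a_k)Z_0^\top,\quad\Pi_{11}=Z\operatorname{diag}(a_k)Z^\top,\quad\Pi_{01}=-\rho Z_0\operatorname{diag}(a_kc_k)Z^\top,\tag{7}$$
with traces $t$, $t$ and $-\rho t\hat q$.

**Standard facts.**

**(F1)** The law of the design is invariant under rotations of $\mathbb R^N$. In any rotation-invariant function of $(M_0,M,e)$, we may thus replace $e$ by $r/|r|$ without changing the law, where $r\sim\mathcal N(0,I_N)$ is independent of the design. After this replacement, $|w|$, $\omega$ and the design are independent, $\omega$ is uniform on the sphere, and $|w|^2\sim\mathrm{Beta}(m/2,d/2)$. In particular,
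$$\mathbb E|w|^{-2}=\frac{N-2}{m-2}=\mathcal R_{\rm std},\qquad\big\||w|^{-2}\big\|_2\le C\mathcal R_{\rm std}.$$

**(F2)** Suppose two subspaces of equal dimension are each replaced by a subspace of codimension one. In suitable bases, this deletes one row and one column of the matrix of inner products. Ordering the old cosines $c_k^\circ$ and new cosines $c_k$ decreasingly, interlacing gives $c_k^\circ\ge c_k\ge c_{k+2}^\circ$, with missing values read as $0$. Hence $\sum_k\varphi(c_k)$ changes by at most $2\varphi(1)$ for any nondecreasing $\varphi\ge0$.

**(F3)** For a standard Gaussian vector $r$ and a fixed matrix $B$, $\|r^\top Br-\operatorname{tr}B\|_p\le C_p\|B\|_F$. Also, $\|1/\chi_k^2\|_p\le C/k$ for $p\le10$ and $k\ge30$.

## Appendix B. Two-Stage Risk – Thm. 1

**Proof of Thm. 1.** We use Lem. 5 below and the case $\rho=0$ of Lem. 6. Neither lemma relies on the theorems.

*Step 1: decomposition of the error.* For $y\in\mathbb R^N$, the error in predicting $y_N$ by OLS on the training rows of $X$ is $e^\top My/e^\top Me$. This is the usual leave-one-out formula.

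Let $\tilde\varepsilon=Y_0-X_0\hat\beta_0\in\mathbb R^N$. The vector $\hat\varepsilon_0=\tilde\varepsilon-\tilde\varepsilon_Ne$ is orthogonal to the columns of $X_0$. Hence
$$\tilde\varepsilon=M_0\varepsilon_0+\tilde\varepsilon_NP_0e,\qquad\tilde\varepsilon_N=\frac{e^\top M_0\varepsilon_0}{e^\top M_0e}.\tag{8}$$

Let $\hat\gamma$ be the second-stage coefficient of $\hat\varepsilon_0$, and put $\nu=\varepsilon-\rho\tilde\varepsilon$. The second-stage coefficient of $X$ is the OLS coefficient for the response $Y-\hat\gamma\hat\varepsilon_0$. The prediction error is therefore $\xi_0-(\hat\gamma-\rho)\xi_1$, where
$$\xi_0=\frac{e^\top M\nu}{e^\top Me},\qquad\xi_1=\frac{e^\top M\tilde\varepsilon}{e^\top Me},\qquad\hat\gamma-\rho=\frac{\hat\varepsilon_0^\top M^a\nu}{T},\qquad T=|M^a\hat\varepsilon_0|^2.$$

Given the design, $\varepsilon-\rho M_0\varepsilon_0$ has covariance $I-zM_0$ and is independent of $M_0\varepsilon_0$. By Eq. 8, $\xi_0$ is conditionally centered Gaussian with variance
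$$W=\frac{e^\top(M-zMM_0M)e}{(e^\top Me)^2}+z\Gamma,\qquad\Gamma=\frac{(e^\top MP_0e)^2}{(e^\top M_0e)(e^\top Me)^2}.$$
Likewise, $\xi_1$ is conditionally centered Gaussian with variance at most $2/e^\top Me+2\Gamma$. Writing $MP_0=M-MM_0$ and using Cauchy–Schwarz gives $\Gamma\le2/e^\top M_0e+2/e^\top Me$. Thus (F1) yields
$$\|\xi_0\|_4^2+\|\xi_1\|_4^2\le C\mathcal R_{\rm std}.\tag{9}$$

*Step 2: replacing $\hat\gamma$ by $\rho$.* We have $\nu=\sqrt{1-z}\,\bar\varepsilon+\rho X_0(\hat\beta_0-\beta_0)$. Given the design, this vector is independent of $\hat\varepsilon_0$, and its first $n$ coordinates have covariance at most $I$. Given the design and $\hat\varepsilon_0$, the variable $\hat\gamma-\rho$ is therefore centered Gaussian with variance at most $1/T$. By Eq. 9,
$$\mathbb E[(\hat\gamma-\rho)^2\xi_1^2]\le C\mathcal R_{\rm std}\|1/T\|_2.\tag{10}$$

Under the same conditioning, $\xi_0$, $\hat\gamma-\rho$ and $\xi_1$ are jointly Gaussian, and the first two are centered. Third moments of centered Gaussian vectors vanish, so
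$$\mathbb E[\xi_0(\hat\gamma-\rho)\xi_1]=\mathbb E\Big[\mathbb E_X[\xi_1\mid\hat\varepsilon_0]\ \frac{\hat\varepsilon_0^\top b}{T}\Big],\qquad b=M^a\,\mathbb E_X[\nu\xi_0].$$
The vector $b$ depends only on the design, and $|b|^2\le W$. Since $\hat\varepsilon_0$ has conditional covariance at most $I$, it follows that $\|\hat\varepsilon_0^\top b\|_4\le\|\xi_0\|_4$. By Hölder's inequality, the cross term is also at most $C\mathcal R_{\rm std}\|1/T\|_2$ in absolute value. Lem. 5 now gives
$$|\mathbb ER_{\rm aug}-\mathbb EW|\le C\mathcal R_{\rm std}(1+\lambda)/m.\tag{11}$$

*Step 3: the mean of $W$.* Replace $e$ by $r/|r|$ as in (F1). Then $W=(|r|^2/m)\Phi(U)$, where
$$U=\frac1m\big(r^\top MP_0r,\ r^\top M_0r,\ r^\top Mr,\ r^\top MM_0Mr\big),\qquad\Phi(U)=\frac{U_3-zU_4}{U_3^2}+\frac{zU_1^2}{U_2U_3^2}.$$
Put $\hat q_0=m^{-1}\sum_kc_k^2$. Given the design, $U$ has mean $\bar U=(1-\hat q_0,1,1,\hat q_0)$. Each of the four matrices has Frobenius norm at most $\sqrt m$, so $|U-\bar U|$ has $L^p$ norm at most $C_pm^{-1/2}$.

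On the segment from $\bar U$ to $U$, the Hessian of $\Phi$ is bounded by $C(1+|U|)^2(1+1/U_2+1/U_3)^5$. Both $mU_2$ and $mU_3$ are $\chi_m^2$. By (F3) and Cauchy–Schwarz, the remainder in the first-order Taylor expansion at $\bar U$ has $L^1$ norm $O(1/m)$. The linear term has mean zero and $L^1$ norm $O(m^{-1/2})$.

The constant term is $\Phi(\bar U)=1-z\hat q_0+z(1-\hat q_0)^2$. When $\rho=0$, we have $\hat q=\hat q_0$ and $q=1-\theta$. Lem. 6 therefore shows that $1-\hat q_0-\theta$ has mean and second moment $O(1/m)$. Consequently,
$$\mathbb E\Phi(U)=\psi+O(1/m),\qquad\mathbb E|\Phi(U)-\psi|=O(m^{-1/2}).\tag{12}$$
Since $|r|$ is independent of $W$ and $\mathbb E|r|^{-2}=1/(N-2)$,
$$\mathbb EW=\frac{N-2}{m}\,\mathbb E\Phi(U)=\mathcal R_{\rm std}\big(\psi+O(1/m)\big).$$
With Eq. 11, this proves the first claim.

*Step 4: the conditional risks.* Let $R_0$ be the conditional mean of $\xi_0^2$ given the training data. Under this conditioning, $\xi_0$ is linear in the test individual's parents and noise, so it is $\mathcal N(0,R_0)$. Given the design instead, it is $\mathcal N(0,W)$. Computing its characteristic function in both ways gives $\mathbb E\exp(-x^2R_0/2)=\mathbb E\exp(-x^2W/2)$ for all real $x$.

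Thus $R_0$ and $W$ have the same law, and Eq. 12 gives $R_0/\mathcal R_{\rm std}=\psi+O_p(m^{-1/2})$. The same argument shows that $R_{\rm std}$ has the law of $|w|^{-2}$, so $R_{\rm std}/\mathcal R_{\rm std}=1+O_p(m^{-1/2})$.

Finally, the conditional triangle inequality, Eq. 10 and Lem. 5 give
$$\mathbb E\big(\sqrt{R_{\rm aug}}-\sqrt{R_0}\big)^2\le C\mathcal R_{\rm std}(1+\lambda)/m.$$
The second claim follows. ∎

**Lemma 5 (Second-Stage Denominator).** $\|1/T\|_2\le C(1+\lambda)/m$.

**Proof.** In this proof, all vectors and matrices have only the $n$ training rows. Let $o=\hat\varepsilon_0/|\hat\varepsilon_0|$. The variable $|\hat\varepsilon_0|^2\sim\chi_{n-d}^2$ is independent of $(o,X_0,X)$. Put $y=X^\top o$ and $B=(X^\top(I-oo^\top)X)^{-1}$. By the Sherman–Morrison formula,
$$1/T=|\hat\varepsilon_0|^{-2}(1+y^\top By).$$
Since $o\perp x_{0j}$, we have $y_j=\eta_jg_j^\top o$. Hence $y\sim\mathcal N(0,\operatorname{diag}(\eta_j^2))$ is independent of $B$, and
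$$\|y^\top By\|_2\le\sqrt3\sum_j\eta_j^2\|B_{jj}\|_2.$$
It remains to show that $\|B_{jj}\|_2\le C/m$.

Condition on $o$. Let $\mathbb Q$ be the law under which the vectors $x_{0j}$ and $(I-oo^\top)g_j$ are independent standard Gaussians in $o^\perp$. Under the true law, the projected $g_j$ have this distribution and are independent of $X_0$.

The pair $(X_0,o)$ is jointly rotation invariant. Given $o$, the matrix $X_0$ is therefore invariant under rotations of $o^\perp$, and $X_0^\top X_0$ is still Wishart with $n$ degrees of freedom. Under $\mathbb Q$ it has $n-1$ degrees of freedom. A rotation-invariant law is determined by the law of the Gram matrix. Comparing the two Wishart densities shows that the true law has density proportional to $\det(X_0^\top X_0)^{1/2}$ with respect to $\mathbb Q$.

Now condition also on all these vectors with index other than $j$. The density becomes $\chi/\mathbb E_{\mathbb Q}\chi$, where $\chi$ is the distance from $x_{0j}$ to the span of the other columns of $X_0$. Under $\mathbb Q$, both $\chi^2$ and $1/B_{jj}$ are conditionally $\chi_{n-d}^2$. By Cauchy–Schwarz and (F3),
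$$\mathbb EB_{jj}^2\le\frac{(\mathbb E_{\mathbb Q}\chi^2)^{1/2}}{\mathbb E_{\mathbb Q}\chi}\,\|1/\chi_{n-d}^2\|_4^2\le C/m^2.\qquad∎$$

## Appendix C. Minimax Risk – Thm. 2

**Proof of Thm. 2.**

*Step 1: the prediction error.* Let $u=Z_0^\top\varepsilon_0$ and $v=Z^\top\varepsilon$. Given the design, the pairs $(u_k,v_k)$ are independent and centered Gaussian, with unit variances and correlations $\rho c_k$. Write $a_k(\varrho)=1/(1-\varrho^2c_k^2)$.

Add the term $i=N$ to the second sum in Eq. 2, with $Y_N$ replaced by a free variable $y$. Minimizing over $y$ makes this term zero, so the jointly minimizing $y$ is the prediction in Eq. 3. If we minimize first over $(b_0,b)$, then Eq. 6 with correlation $\varrho$ leaves
$$\sum_k\Big[\frac{u_k^2}{s_0^2}+\frac{a_k(\varrho)}{s^2}\big(v_k-(Y_N-y)w_k-\alpha\varrho c_ku_k\big)^2\Big].$$
Minimizing over $y$ gives
$$Y_N-\widehat Y(\varrho,s_0,s)=\frac{\sum_ka_k(\varrho)w_k(v_k-\alpha\varrho c_ku_k)}{\sum_ka_k(\varrho)w_k^2}.\tag{13}$$

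Let $\mathbf Y=(Y_0,Y)$ and $\mathbf e=(0,e)$, both in $\mathbb R^{2N}$. At the true parameters, Eq. 13 equals $\mathbf e^\top\Pi\mathbf Y/\mathbf e^\top\Pi\mathbf e$. Since $v_k-\rho c_ku_k$ has variance $1/a_k$, for all $\beta_0,\beta$ we have
$$\mathcal R(\widehat Y^*)=\mathbb E\frac1{\mathbf e^\top\Pi\mathbf e}=\mathbb E\frac1{\sum_ka_kw_k^2}.\tag{14}$$

*Step 2: the lower bound.* Give $(\beta_0,\beta)$ the prior $\mathcal N(0,KI)$. Given the design, $\mathbf Y$ is then $\mathcal N(0,V+KDD^\top)$. The Bayes risk for predicting its last coordinate from the others is
$$\mathbb E\big[1/\mathbf e^\top(V+KDD^\top)^{-1}\mathbf e\big].$$
By the Woodbury formula, the inverse decreases to $\Pi$ as $K\uparrow\infty$. Monotone convergence shows that the Bayes risks tend to Eq. 14. Hence $\mathcal R^*=\mathcal R(\widehat Y^*)$.

*Step 3: evaluation.* By (F1), $\mathcal R^*/\mathcal R_{\rm std}=\mathbb E[1/\Lambda]$, where $\Lambda=\sum_ka_k\omega_k^2$ and $\omega$ is uniform and independent of the design. Since $1\le\Lambda\le1/(1-z)$, the two bounds on $\mathcal R^*$ follow.

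Given the design, $\Lambda$ has mean $\bar a=t/m$ and variance
$$\frac{2}{m(m+2)}\sum_k(a_k-\bar a)^2\le\frac2{m^2}\sum_k\Big(\frac1{1-z}-a_k\Big)^2\le\frac{Cz^2(1-\hat q)}m.$$
The last step uses $\frac1{1-z}-a_k=\frac{z}{1-z}a_k(1-c_k^2)$ and $\sum_ka_k(1-c_k^2)=t(1-\hat q)$. Now use
$$\frac1\Lambda=\frac1{\bar a}-\frac{\Lambda-\bar a}{\bar a^2}+\frac{(\Lambda-\bar a)^2}{\bar a^2\Lambda}$$
and $1/\bar a=1-z\hat q$, which is Eq. 5. This gives
$$0\le\mathcal R^*/\mathcal R_{\rm std}-(1-z\,\mathbb E\hat q)\le Cz^2\,\mathbb E(1-\hat q)/m.$$

Since $1-z\kappa_j^2q^2\ge1-zq$, the equation $\Psi(q)=0$ implies $1-q\le\lambda q$. Equivalently, $q\ge1-\theta$. Lem. 6 gives $|\mathbb E\hat q-q|\le C\theta/m$, and hence also $\mathbb E(1-\hat q)\le C\theta$. The theorem follows. ∎

**Lemma 6 (Principal Angles).** *If $|\rho|\le\bar\rho$, then $|\mathbb E\hat q-q|+\mathbb E(\hat q-q)^2\le C\theta/m$.*

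**Proof.** We will show that every smooth $f$ with $|f|,|f'|\le1$ on $[0,1]$ satisfies
$$\big|\mathbb E[f(\hat q)\Psi(\hat q)]\big|\le C\lambda/m.\tag{15}$$
This suffices. Differentiating Eq. 4 gives $\Psi'\le-(1-z)(1+\lambda)$ and $|\Psi''|\le C(1+\lambda)$. The choice $f(x)=x-q$ then yields $\mathbb E(\hat q-q)^2\le C\theta/m$. The choice $f=1$, with a Taylor expansion of $\Psi$ at $q$, yields $|\mathbb E\hat q-q|\le C\theta/m$.

*Step 1: a trace identity.* Define
$$A=I-zM_0,\qquad G=(X^\top A^{-1}X)^{-1},\qquad L=GX^\top A^{-1},\qquad S=A^{-1}(I-XL),$$
and let $\ell_j^\top$ be row $j$ of $L$. Applying Eq. 6 to $A$ and $X$ gives $S=Z\operatorname{diag}(a_k)Z^\top$. Thus $\operatorname{tr}S=t$ and $\operatorname{tr}(M_0S)=t\hat q$.

We have $M_0x_j=\eta_jM_0g_j$, $XL=I-AS$ and $M_0A=(1-z)M_0$. With Eq. 5, these give
$$\sum_j\eta_jg_j^\top M_0\ell_j=\operatorname{tr}(M_0XL)=m-(1-z)t\hat q=t(1-\hat q).\tag{16}$$
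Also, $LAL^\top=G$ and $(1-z)I\preceq A\preceq I$. Therefore
$$|\ell_j|^2\le CG_{jj},\qquad\mathbb EG_{jj}\le\mathbb E[(X^\top X)^{-1}]_{jj}=\frac1{m-1}.\tag{17}$$

*Step 2: integration by parts.* With $X_0$ fixed, differentiation gives
$$\mathrm dL=G\,\mathrm dX^\top S-L\,\mathrm dX\,L,\qquad\mathrm dS=-S\,\mathrm dX\,L-L^\top\mathrm dX^\top S.$$
Consequently,
$$\operatorname{div}_{x_j}(M_0\ell_j)=G_{jj}\,t\hat q-\ell_j^\top M_0\ell_j,\qquad\nabla_{x_j}\hat q=-\frac2tS(M_0-\hat qI)\ell_j.$$

As a function of $x_j$, the field $f(\hat q)M_0\ell_j$ is smooth outside the span of the other columns of $X$. That span has codimension at least two, so almost every line parallel to a coordinate axis avoids it. The field and its first derivatives are bounded by the integrable variable $C(1+G_{jj})$. Gaussian integration by parts in $g_j$ is therefore valid.

Multiply Eq. 16 by $f(\hat q)$ and integrate by parts. The terms $f(\hat q)\ell_j^\top M_0\ell_j$ and $f'(\hat q)(\nabla_{x_j}\hat q)^\top M_0\ell_j$ are $O(G_{jj})$. By Eq. 17,
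$$\mathbb E[f(\hat q)\,t(1-\hat q)]=\sum_j\eta_j^2\Big(\mathbb E[f(\hat q)\,\hat q\,tG_{jj}]+O(1/m)\Big).\tag{18}$$

*Step 3: deleting a pair of columns.* Fix $j$, and mark with $\circ$ the quantities computed without $x_{0j}$ and $x_j$. They are independent of this pair. By (F2),
$$|t-t^\circ|\le C,\qquad|\hat q-\hat q^\circ|\le C/m.\tag{19}$$

The Schur complement of the upper left block of $D^\top V^{-1}D$ is $X^\top(I-zP_0)X/(1-z)=X^\top A^{-1}X$. So $G$ is the lower right block of $(D^\top V^{-1}D)^{-1}$. Inverting instead with respect to the two deleted columns gives
$$t^\circ G_{jj}=(Q^{-1})_{22},\qquad Q=\frac1{t^\circ}\operatorname{diag}(x_{0j},x_j)^\top\,\Pi^\circ\operatorname{diag}(x_{0j},x_j)\in\mathbb R^{2\times2}.$$

Condition on the remaining columns. By Eq. 7, $Q$ has mean
$$\bar Q=\begin{pmatrix}1&-\rho\kappa_j\hat q^\circ\\-\rho\kappa_j\hat q^\circ&1\end{pmatrix},$$
and $\bar Q^{-1}$ is bounded. Put $\Delta=Q-\bar Q$. Since $\|\Pi^\circ\|_F\le C\sqrt m$ and $m\le t^\circ\le Cm$, (F3) shows that the entries of $\Delta$ have $L^4$ norm $O(m^{-1/2})$.

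Next, $V\preceq2I$ implies $\Pi^\circ\succeq\frac12\operatorname{diag}(M_0^\circ,M^\circ)$. Thus $2t^\circ Q$ dominates a diagonal matrix with $\chi_{m+1}^2$ entries. By (F3), $Q^{-1}$ is bounded in $L^2$. Taking conditional expectations in
$$Q^{-1}=\bar Q^{-1}-\bar Q^{-1}\Delta\bar Q^{-1}+\bar Q^{-1}\Delta Q^{-1}\Delta\bar Q^{-1}$$
therefore gives
$$\mathbb E[t^\circ G_{jj}\mid\text{remaining columns}]=\frac1{1-z\kappa_j^2(\hat q^\circ)^2}+O(1/m).$$

By Eq. 19, $f(\hat q)\hat qt=f(\hat q^\circ)\hat q^\circ t^\circ+O(1)$. Using Eq. 17, then the last display, and then Eq. 19 again, we obtain
$$\mathbb E[f(\hat q)\,\hat q\,tG_{jj}]=\mathbb E\frac{f(\hat q)\,\hat q}{1-z\kappa_j^2\hat q^2}+O(1/m).$$
Insert this into Eq. 18, divide by $m$, and use Eq. 5. The result is Eq. 15. ∎

## Appendix D. Adaptation – Thm. 3

**Proof of Thm. 3.** Condition on the design. The difference $\widehat Y_{\rm ad}-\widehat Y^*$ does not involve $Y_N$, and it is unchanged when a vector in the range of $D$ is added to $\mathbf Y$. It is thus a function of the contrasts $h^\top\mathbf Y$ with $D^\top h=0$ and $\mathbf e^\top h=0$.

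For such $h$, Eq. 6 gives $\Pi Vh=h$. Hence $\operatorname{Cov}(\mathbf e^\top\Pi\mathbf Y,h^\top\mathbf Y)=\mathbf e^\top h=0$. The centered Gaussian error $Y_N-\widehat Y^*$ is therefore conditionally independent of $\widehat Y_{\rm ad}-\widehat Y^*$, and
$$\mathcal R(\widehat Y_{\rm ad})=\mathcal R^*+\mathbb E(\widehat Y_{\rm ad}-\widehat Y^*)^2.$$

The ranges of $M_0^a,M^a$ have codimension one in those of $M_0,M$. By (F2), $\sum_kc_k^2\le\tau+2$, so $1+\sum_kc_k^2\le3(1+\tau)$. Lem. 7 and (F1) now give
$$\mathbb E(\widehat Y_{\rm ad}-\widehat Y^*)^2\le C\,\mathbb E\frac{\zeta^2}{|w|^2(1+\sum_kc_k^2)}=\frac{C\mathcal R_{\rm std}}{m}\,\mathbb E\frac{\sum_kc_k^2}{1+\sum_kc_k^2}\le\frac{C\mathcal R_{\rm std}}m.$$
Since $\mathcal R_{\rm std}\le\mathcal R^*/(1-z)$, the theorem follows. ∎

**Lemma 7 (Sensitivity).** $\displaystyle\mathbb E_X(\widehat Y_{\rm ad}-\widehat Y^*)^2\le\frac{C\zeta^2}{|w|^2(1+\tau)}$.

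**Proof.** All moments below are conditional on the design.

*Step 1: the estimated parameters.* Let $\alpha=\hat\sigma/\hat\sigma_0$. Since $\|M_0^aM^a\|_F^2=\tau$, (F3) gives, for each fixed $p$,
$$\|\hat\varepsilon_0^\top\hat\varepsilon-\rho\tau\|_p\le C_p\sqrt\tau,\qquad\|\hat\sigma_0\hat\sigma-1\|_p\le C_pm^{-1/2},\qquad\|\alpha-1\|_8\le Cm^{-1/2}.$$
For $\tau>0$, we also have
$$|\hat\rho-\rho|\le\frac1{1+\tau}+2\Big|\frac{\hat\varepsilon_0^\top\hat\varepsilon}\tau-\rho\Big|+4|\hat\sigma_0\hat\sigma-1|.$$
If $\hat\sigma_0\hat\sigma\ge1/2$, this holds because clipping is 1-Lipschitz and moves $\rho$ by at most $1/(1+\tau)$. Otherwise the right side exceeds $2$. Using $\tau\le m$, and the trivial bound $|\hat\rho-\rho|\le2$ when $\tau\le1$, we get
$$\|\hat\rho-\rho\|_p\le C_p(1+\tau)^{-1/2}.\tag{20}$$

*Step 2: dependence on the working correlation.* Put $\Lambda(\varrho)=\sum_ka_k(\varrho)\omega_k^2\ge1$ and $\pi_k(\varrho)=a_k(\varrho)/\Lambda(\varrho)$. Eq. 13 equals $(F_1(\varrho)-\alpha F_0(\varrho))/|w|$, where
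$$F_1(\varrho)=\sum_k\pi_k(\varrho)\omega_kv_k,\qquad F_0(\varrho)=\varrho\sum_k\pi_k(\varrho)c_k\omega_ku_k.$$

Let $|\varrho|\le1-\delta$. Then $a_k(\varrho)\le1/\delta$. For $i=1,2$, the derivatives satisfy $|a_k^{(i)}|\le Cc_k^2\delta^{-i-1}$ and $|\Lambda^{(i)}|\le C\zeta^2\delta^{-i-1}$. The quotient rule gives
$$|\pi_k'|+|\pi_k''|\le C\delta^{-5}(c_k^2+\zeta^2).$$
Moreover, $\sum_k\omega_k^2(c_k^2+\zeta^2)^2\le4\zeta^2$. So at each such $\varrho$, the variables $F_0,F_0',F_0'',F_1',F_1''$ are centered Gaussian with standard deviation at most $C\delta^{-5}\zeta$. Using $\sup|F_i'|\le|F_i'(0)|+\int|F_i''|$, we obtain
$$\|H(\delta)\|_4\le C\delta^{-5}\zeta,\qquad H(\delta):=\sup_{|\varrho|\le1-\delta}\big(|F_0'(\varrho)|+|F_1'(\varrho)|\big).\tag{21}$$

*Step 3: combining the bounds.* Let $\delta_0=(1-\bar\rho)/2$ and $\delta_1=\min\{\delta_0,1/(1+\tau)\}$. Both $|\rho|$ and $|\hat\rho|$ are always at most $1-\delta_1$. They are at most $1-\delta_0$ unless $|\hat\rho-\rho|>\delta_0$. Bound the indicator of this last event by $(|\hat\rho-\rho|/\delta_0)^{10}$. The mean value theorem then gives
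$$|w|\,|\widehat Y_{\rm ad}-\widehat Y^*|\le(1+\alpha)\Big(|\hat\rho-\rho|H(\delta_0)+C|\hat\rho-\rho|^{11}H(\delta_1)\Big)+|\alpha-1|\,|F_0(\rho)|.$$
Apply Hölder's inequality with exponents $8,8,4$, together with Eqs. 20 and 21. The right side has $L^2$ norm at most
$$C\zeta\Big((1+\tau)^{-1/2}+(1+\tau)^{-11/2}(1+\tau)^5+m^{-1/2}\Big)\le C\zeta(1+\tau)^{-1/2}.\qquad∎$$

## Appendix E. Rate, Threshold and Constants – Cor. 4

**Proof of Cor. 4.** (a) If $n\ge2d$, then $\theta\le\lambda\le2d/n$ and $\mathcal R_{\rm std}=1+O(d/n)$. Thm. 1 gives $\mathbb ER_{\rm aug}=1-z+O(d/n)$. We always have $R_{\rm aug}\ge1-z$, because $\bar\varepsilon_N$ is independent of everything a predictor observes. Markov's inequality then gives the $O_p(d/n)$ bound. The lower bound follows from $\mathcal R^*\ge(1-z)\mathcal R_{\rm std}$.

(b) We have
$$1-\theta-\theta^2=\frac{1+\lambda-\lambda^2}{(1+\lambda)^2},$$
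which changes sign at $\lambda=(1+\sqrt5)/2$. The first claim follows from Thm. 1. The second follows from Thms. 2 and 3, since $q\ge1/(1+\lambda)$.

(c) Since $1-q\le\theta=O(d/n)$, the equation $\Psi(q)=0$ gives
$$1-q=\frac{1-z}{n}\sum_j\frac{1-\kappa_j^2}{1-z\kappa_j^2}+O(d^2/n^2).$$
Also, $\theta=n^{-1}\sum_j(1-\kappa_j^2)+O(d^2/n^2)$ and $\mathcal R_{\rm std}=1+d/n+O(d^2/n^2)$. Substituting into Thms. 1–3 gives the two stated expressions, with error $O(1/n+d^2/n^2)=o(d/n)$. Both expressions are at least $(1-z)d/n$, so the equivalences follow. ∎
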